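# On the Moments of the ℓ∞-norm of Coupled Brownian Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harvey, Liaw and Portella bounded the expected ℓ∞-norm, at a stopping time, of $n$ arbitrarily correlated Brownian motions in a common filtration. We determine how far bounds of this kind can be improved, for all moments $p\ge1$ at once. Let $K_{n,p}$ be the best constant in $\mathrm E[\|X_\tau\|_\infty^p]\le K_{n,p}^p\,\mathrm E[\tau^{p/2}]$. Uniformly in $n$ and $p$, we show that $K_{n,p}=\sqrt p\,(y+1/y)+O((p+\ln n)^{-1/6})$, where $y\ge1$ solves $y^2-1-2\ln y=(2\ln n)/p$. A finer formula gives $K_{n,p}^2$ up to an additive $O(\ln(2p+\ln\ln 3n))$. The lower bound comes from an explicit coupling whose correlations change over time. When $p\to\infty$ and $(\ln n)/p$ has a finite positive limit, no constant covariance attains even the leading constant. For $p=1$ and $n\to\infty$, the upper bound of Harvey, Liaw and Portella is correct to second order and their lower bound is not.

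*Keywords:* Moment inequalities, Brownian couplings, Square-root boundaries, Hermite function.
*2020 MSC:* 60G44, 60G40

## 1. Introduction

Call a process $(X_t)_{t\ge0}$ in $\mathbb R^n$ a *coupling* if all its coordinates are standard Brownian motions with respect to one filtration. For $p\ge1$, this paper is about the constants

$$K_{n,p}:=\sup_{X,\tau}\left(\frac{\mathrm E[\|X_\tau\|_\infty^p]}{\mathrm E[\tau^{p/2}]}\right)^{1/p},\tag{1}$$

where $X$ ranges over couplings and $\tau$ over stopping times with $0<\mathrm E[\tau^{p/2}]<\infty$.

The cases $n=1$ and $p=1$ have been studied separately. Davis [4] proved that for $p\ge2$ the constant $K_{1,p}$ is the largest zero $z_p$ of the parabolic cylinder function $D_p$. It grows like $2\sqrt p$ (see also [2]). Harvey, Liaw and Portella [5], starting from a question in online learning, proved that $c_n\le K_{n,1}\le\lambda(n-1)$. Both of their bounds are defined through confluent hypergeometric functions and are asymptotic to $\sqrt{2\ln n}$. Their lower bound, suggested by Perkins, uses independent coordinates, and they ask whether it is the exact value. For general $n$ and $p$, the best estimate we know of is $K_{n,p}\le10\sqrt{p+\ln n}$, a special case of a maximal inequality of Cox and van Winden [3, Theorem 1].

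We find the sharp asymptotics in the whole range. Uniformly in $n\ge1$ and $p\ge1$,

$$K_{n,p}=\sqrt p\,\Big(y+\frac1y\Big)+O\big((p+\ln n)^{-1/6}\big),\qquad\text{where } y\ge1,\quad y^2-1-2\ln y=\frac{2\ln n}{p}.\tag{2}$$

This is a consequence of a more precise estimate. For $x\ge0$ set

$$I_p(x):=\frac{x^2-z_p^2}{4}+J_p(x),\qquad J_p(x):=\frac12\int_0^x\sqrt{(u^2-4p)_+}\,\mathrm du,$$

and let $\kappa_{n,p}\geq 0$ solve $I_p(\kappa_{n,p})=\ln(n\sqrt{p+\ln n})$. We prove that

$$\kappa_{n,p}^2-C\ln(2p+\ln\ln3n)\;\le\;K_{n,p}^2\;\le\;\lambda_p(n-1)^2\;\le\;\kappa_{n,p}^2+C.\tag{3}$$

Here $\lambda_p$ extends the function $\lambda=\lambda_1$ of [5]. Throughout, $C$ denotes an absolute constant that may change from line to line. For fixed $p$ and $n\to\infty$, (3) gives

$$K_{n,p}^2=2\ln n+(p+1)\ln\ln n+O_p(\ln\ln\ln n).\tag{4}$$

In particular, the upper bound of [5] can be lowered by at most $O(\ln\ln\ln n/\sqrt{\ln n})$. On the other hand, $e^{c_n^2/2}/(nc_n)$ has a finite positive limit ([5, §4], based on [9]), so $c_n^2=2\ln n+\ln\ln n+O(1)$. Hence $c_n<K_{n,1}$ for all large $n$. With the supremum taken over couplings as in (1), this answers their question in the negative.

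For high moments, dependence between the coordinates changes the leading constant. Suppose that $p\to\infty$ and $(\ln n)/p\to\alpha\in(0,\infty)$. The square of the best constant, divided by $p$, then has the following limits.

| Class of couplings | Limit | At $\alpha=2$ |
|---|---|---|
| Independent coordinates | $\max\{4,2\alpha\}$ | $4$ |
| Constant covariance | $4+2\alpha$ | $8$ |
| All couplings | $(y+1/y)^2$, where $y^2-1-2\ln y=2\alpha$, $y>1$ | $9.08\ldots$ |

Section 2 proves the upper bound by the potential method of [4, 5]. Section 3 contains our main contribution, the coupling that matches it. Section 4 treats the first two rows of the table, and Section 5 proves the analytic estimates used along the way.

## 2. Upper Bound for Continuous-time Martingales

The Hermite function $h_q(x):=e^{x^2/4}D_q(x)$ is the solution of

$$h''-xh'+qh=0\tag{5}$$

with $h_q(x)\sim x^q$ as $x\to+\infty$. For $q>0$ its largest zero satisfies $z_q<2\sqrt q$, and $z_q\ge2\sqrt q-2$ if $q\ge1$ (Lemmas 5.2 and 5.3). The function $I_q$ is convex, with $x/2\le I_q'(x)\le x$. At the point $x=\sqrt q\,(y+1/y)$, where $y\ge1$, integration gives

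$$I_q(x)=\frac q2(y^2+1)-q\ln y-\frac{z_q^2}4,\qquad I_q'(x)=\sqrt q\,y.\tag{6}$$

**Definition 2.1.** For $p\ge1$, let $g$ be the even $C^1$ function that equals $-1$ on $[-z_p,z_p]$ and solves (5) with $q=p$ on $[z_p,\infty)$. For $s\ge0$, let $\lambda_p(s)$ be the positive solution of $g(\lambda_p(s))=s$.

For $p=1$ we have $z_1=0$, and $g$ is the function $-M_0(x^2/2)$ of [5]. The next lemma, proved in Section 5, shows among other things that $\lambda_p$ is well defined.

**Lemma 2.2.** We have $g''\ge p$ on $(z_p,\infty)$, and $s\mapsto g(s^{1/p})$ is convex on $[0,\infty)$. Moreover, $\lambda_p(n-1)^2\le\kappa_{n,p}^2+C$.

**Theorem 2.3.** Let $p\ge1$, let $X$ be a continuous local martingale in $\mathbb R^n$ with $X_0=0$, and let $\tau$ be a finite stopping time. Then

$$\mathrm E[\|X_\tau\|_\infty^p]\le\lambda_p(n-1)^p\;\mathrm E\big[\max_i[X_i]_\tau^{p/2}\big].$$

In particular, $K_{n,p}\le\lambda_p(n-1)$.

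*Proof.* Put $\beta:=\lambda_p(n-1)$ and $\phi(t,x):=t^{p/2}g(x/\sqrt t)$. Away from $|x|=z_p\sqrt t$ we have $\partial_t\phi+\frac12\partial_{xx}\phi\le0$. Since $g$ is convex, $\phi$ is also nonincreasing in $t$. Fix $t_0>0$. Itô's formula applies because $g'$ is locally Lipschitz, and it shows that

$$\Phi_t:=\sum_i\phi(t_0+[X_i]_t,X_{t,i})$$

is a local supermartingale with $\Phi_0<0$.

Let $A_t:=t_0+\max_i[X_i]_t$. Using $g\ge-1$, and then the tangent to $s\mapsto g(s^{1/p})$ at $\beta^p$, we get

$$\Phi_t\ge A_t^{p/2}\Big(g\big(\|X_t\|_\infty/\sqrt{A_t}\big)-(n-1)\Big)\ge\frac{g'(\beta)}{p\beta^{p-1}}\Big(\|X_t\|_\infty^p-\beta^pA_t^{p/2}\Big).$$

Thus $\mathrm E[\|X_{\tau\wedge\tau_k}\|_\infty^p]\le\beta^p\,\mathrm E[A_\tau^{p/2}]$ along a localizing sequence $(\tau_k)$. Apply Fatou's lemma and let $t_0\downarrow0$. □

## 3. Lower Bound on $K_{n,p}$

We fix a target value $x$ for the ratio in (1) and count the coordinates needed to reach it.

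**Theorem 3.1.** There is an absolute constant $C_0$ with the following property. Let $p\ge1$, $x\ge\max\{z_p,3\}$ and $R:=2p\ln x$. If $n\ge R^{C_0}e^{I_p(x)}/x$, then $K_{n,p}\ge x-9/x$.

Each coordinate will mix its own noise with a common Brownian motion $W$, which runs until it falls to a square-root boundary. The coordinates are split into groups indexed by a parameter $\theta$. In each group we choose the correlation so that the exponential martingale, with parameter $\theta$, of the common part is an explicit function of $(t,W_t)$. This gives a pathwise lower bound on the common part. When $W$ reaches the boundary, we pick a group whose parameter matches the private variance it has accumulated. We then wait a short time for one of its members to reach the target.

We need two classical facts, and we include their proofs. The first goes back to Breiman [1] and Shepp [11]. The second is a crude form of an estimate of Pickands [10].

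For $r>0$, let $\zeta_r:=1$ if $W_1\notin(z_r,z_r+1)$. Otherwise let $\zeta_r:=\inf\{t\ge1:W_t=z_r\sqrt t\}$.

**Lemma 3.2.** We have $\mathrm E[\zeta_r^{r/2}]=\infty$. Consequently, $K_{n,p}\ge z_p$.

*Proof.* On the event $\{\zeta_r>1\}$, consider $t^{r/2}h_r(W_t/\sqrt t)$ for $1\le t\le\zeta_r$. By (5), it is a local martingale. It starts at a positive value, ends at $0$, and is bounded by a multiple of $(\sqrt{\zeta_r}+\sup_{t\le\zeta_r}|W_t|)^r$. If $\mathrm E[\zeta_r^{r/2}]$ were finite, this bound would be integrable by the Burkholder–Davis–Gundy inequality, contradicting optional stopping. For the last claim, stop $W$ at $\zeta_p\wedge T$ and let $T\to\infty$. □

**Lemma 3.3.** Let $B$ be a Brownian motion, $V>0$, $L\ge1$ and $0<\delta\le1$. Then

$$\Pr\big[B_v\ge L\sqrt v\text{ for some }v\in[V,e^\delta V]\big]\ge\delta Le^{-L^2/2}/101.$$

*Proof.* The process $Y_s:=B_{Ve^s}/\sqrt{Ve^s}$ is stationary, with covariance $e^{-|s|/2}$. Let $P(u):=\Pr[Y_0\ge u]$. Since $P(u)e^{u^2/2}$ is decreasing, for $0\le s\le1$ we have

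$$\Pr[Y_0+Y_s\ge2L]\le P(L)e^{-L^2\tanh(s/4)/2}\le P(L)e^{-L^2s/10}.$$

So the time that $Y$ spends above $L$ during $[0,\delta]$ has mean $\delta P(L)$ and second moment at most $20\delta P(L)/L^2$. By Cauchy–Schwarz, it is positive with probability at least $\delta L^2P(L)/20$. Finally, $P(L)\ge e^{-L^2/2}/(2L\sqrt{2\pi})$. □

### 3.1. The coupling

Fix $p$, $x$ and $R$ as in Theorem 3.1. Note that $R>2p\ge2$ and $x\ge\sqrt p$. Set

$$\varepsilon:=\frac1{4\ln x},\qquad q:=p-2\varepsilon,\qquad z:=z_q,\qquad a:=z_{p-\varepsilon},\qquad\delta:=R^{-2}.$$

Then $q>1/2$, and Lemma 5.3 gives $a-z\ge\varepsilon/\sqrt p\ge1/(2R)$. For $\theta>0$ define

$$H(t,w):=t^{q/2}h_q(w/\sqrt t),\qquad F_\theta(t,w):=\int_0^\infty e^{-u}H(t,w+u/\theta)\,\mathrm du.$$

Both functions solve the backwards heat equation. In the region $w\ge z\sqrt t$, both increase in $w$, and $0\le H<F_\theta$. Integration by parts, scaling and dominated convergence give, respectively,

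$$\partial_wF_\theta=\theta(F_\theta-H),\qquad F_\theta(t,w)=t^{q/2}F_{\theta\sqrt t}(1,w/\sqrt t),\qquad\lim_{\theta\downarrow0}\theta^qF_\theta(1,w)=\Gamma(q+1).\tag{7}$$

The following lemma connects $F_\theta$ with the function $I_p$ from the upper bound.

**Lemma 3.4.** There is an absolute constant $C_1\ge1$ such that, with

$$L:=\sqrt{2I_p(x)+2C_1\ln R},\qquad\Delta:=(x^2-L^2)/2,$$

we have

$$\ln\frac{\theta^qF_\theta(1,a)}{2\Gamma(q+1)}\ge\Delta-\frac{(x-\theta)_+^2}2,\qquad\forall\theta>0.$$

Moreover, $L\ge1$, $\Delta\le2R$ and $x\le\sqrt{5R}\,L$.

*Proof.* For $r\in[q,p]$ we have $-\partial_rJ_r(x)\le\ln(x/\sqrt r)\le\ln(\sqrt2x)$. Together with Lemma 5.3, this yields

$$I_q(x)\le I_p(x)+2\varepsilon\big(1+\ln(\sqrt2x)\big)\le I_p(x)+2.$$

Writing $G(\theta):=\ln(\theta^qF_\theta(1,a)/\Gamma(q+1))$, it therefore suffices to prove

$$G(\theta)\ge\frac{x^2}2-\frac{(x-\theta)_+^2}2-I_q(x)-C\ln R.\tag{8}$$

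*Case $\theta\le\sqrt q$.* On the curve $w=z\sqrt t$ we have $H=0$. There $\partial_wF_1=F_1$ and $\partial_tF_1=-\frac12(F_1-\partial_wH)\ge-\frac12F_1$. Hence

$$\frac{\mathrm d}{\mathrm dt}\ln F_1(t,z\sqrt t)\ge\frac z{2\sqrt t}-\frac12.$$

Integrate over $(0,\theta^2]$, and use (7) and $a>z$, to obtain $G(\theta)\ge\theta z-\theta^2/2$. This implies (8), since $\theta\le x$ and, by Lemma 5.3,

$$\theta(x-z)-I_q(x)\le\Big(\sqrt q-\frac z2\Big)(x-z)-\frac{(x-z)^2}4\le\Big(\sqrt q-\frac z2\Big)^2\le4.$$

*Case $\theta\ge\sqrt q$.* Combining $F_\theta(1,a)\ge h_q(a)$ with Lemma 5.4(ii) and Stirling's formula gives

$$G(\theta)+C\ln R\ge\frac q2+q\ln\frac\theta{\sqrt q}+\frac{z^2}4=\sup_{u\ge0}\big(\theta u-I_q(u)\big)-\frac{\theta^2}2.$$

The equality follows from (6) and convexity. Taking $u=x$ proves (8) for $\theta\le x$. The middle expression increases with $\theta$, which covers $\theta>x$.

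For the remaining claims, $L\ge1$ holds because $I_p(x)\ge0$. If $x\le2\sqrt p$ then $\Delta\le2p$, and otherwise (6) gives $\Delta\le2p+p\ln x$. In both cases $\Delta\le2R$, so $x^2\le L^2+4R\le5RL^2$. □

We next choose the time horizon. Let $S:=32\ln^2x$ and $\Psi(T):=\mathrm E[(\zeta_{p-\varepsilon}\wedge T)^{p/2}]$. There are arbitrarily large $T_0$ with

$$\Psi(T_0)\le x^{-2}\,\Psi(e^ST_0).\tag{9}$$

Indeed, otherwise $\Psi(T)=O(T^{2\ln x/S})=O(T^{\varepsilon/4})$. Then $\Pr[\zeta_{p-\varepsilon}>T]=O(T^{-p/2+\varepsilon/4})$, contradicting Lemma 3.2.

Let $b:=e^{\delta/(4p)}$, and let $k$ be the least integer with $b^k\ge20R^2e^{S/2}$. Then $k\le R^C$. Given $T_0$, put

$$T:=e^ST_0,\qquad\sigma:=\zeta_{p-\varepsilon}\wedge T,\qquad\theta_j:=b^jL/\sqrt T\quad(0\le j\le k).$$

By the limit in (7), we may fix $T_0\ge4$ that satisfies (9) and is so large that

$$F_{\theta_j}(1,a+1)\le2\Gamma(q+1)\theta_j^{-q},\qquad0\le j\le k.\tag{10}$$

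The correlation of group $j$ with $W$ is

$$\rho_t^j:=\Big(1-\frac{H(t,W_t)}{F_{\theta_j}(t,W_t)}\Big)\mathbf 1\{1<t\le\sigma\}\in[0,1).$$

Write $M_t^j:=\int_0^t\rho_s^j\,\mathrm dW_s$ and $V_t^j:=\int_0^t(1-(\rho_s^j)^2)\,\mathrm ds$. Each group has

$$N:=\big\lceil202\,e^{L^2/2}\ln x/(\delta L)\big\rceil$$

members. With Brownian motions $B^{j,i}$ that are independent of each other and of $W$, they are

$$X_t^{j,i}:=M_t^j+\int_0^t\sqrt{1-(\rho_s^j)^2}\,\mathrm dB_s^{j,i},\qquad1\le j\le k,\quad1\le i\le N.$$

By Lévy's characterization, $X$ is a coupling. By Lemma 3.4, its dimension satisfies $kN\le R^{C_0}e^{I_p(x)}/x$ for an absolute constant $C_0$.

### 3.2. Analysis of the coupling

**Lemma 3.5.** Almost surely on $\{\sigma\ge T_0\}$, there is an index $j\in\{1,\dots,k\}$, determined by $W$, such that

$$M_\sigma^j+L\sqrt{V_\sigma^j}\ge(x-4/x)\sqrt\sigma.$$

*Proof.* Let $Q_j:=\theta_j\sqrt{V_\sigma^j}$. We first find $j$ with $L<Q_j\le e^\delta L$.

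By Lemma 5.4(iii), the ratio $H(t,w)/(w-z\sqrt t)^{5p}$ is nonincreasing in $w>z\sqrt t$. Hence $F_{b\theta}\le F_\theta\le b^{5p}F_{b\theta}$ in that region. On $(1,\sigma]$ we have $1-(\rho^j)^2=(H/F_{\theta_j})(2-H/F_{\theta_j})$. It follows that $V_\sigma^{j+1}\le b^{5p}V_\sigma^j$, and so $Q_{j+1}\le b^{4p}Q_j=e^\delta Q_j$.

Clearly $Q_0\le L$. For $t\in(T_0/4,T_0]$ we have

$$\theta_k(W_t-z\sqrt t)\ge\theta_k(a-z)\sqrt t\ge5RL\ge10p.$$

The same monotonicity now gives $H(t,W_t+u/\theta_k)\le e^{u/2}H(t,W_t)$. Thus $F_{\theta_k}\le2H$ and $\rho^k\le1/2$ at these times. Therefore $V_\sigma^k\ge9T_0/16$ and $Q_k>L$. The first $j$ with $Q_j>L$ is the index we want.

For this $j$, set

$$\theta:=\theta_j\sqrt\sigma,\qquad m:=M_\sigma^j/\sqrt\sigma,\qquad v:=V_\sigma^j/\sigma\le1,\qquad\theta':=L/\sqrt v.$$

Then $L\le\theta'<\theta\le e^\delta\theta'$. By Itô's formula and (7), the process $F_t:=F_{\theta_j}(t,W_t)$ satisfies $\mathrm dF_t=\theta_jF_t\,\mathrm dM_t^j$ on $[1,\sigma]$. Using $W_\sigma\ge a\sqrt\sigma$, (10) and Lemma 3.4, we obtain

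$$\theta m-\frac{\theta^2}2(1-v)=\ln\frac{F_{\theta_j}(\sigma,W_\sigma)}{F_{\theta_j}(1,W_1)}\ge\ln\frac{\theta^qF_\theta(1,a)}{2\Gamma(q+1)}\ge\Delta-\frac{(x-\theta)_+^2}2.$$

Divide by $\theta$. Since $\theta'<\theta$,

$$m\ge\frac\Delta\theta-\frac{(x-\theta')^2}{2\theta'}+\frac{\theta'}2(1-v).$$

Adding the identity $L\sqrt v=\theta'v/2+L^2/(2\theta')$ gives

$$m+L\sqrt v\ge x-\Delta\Big(\frac1{\theta'}-\frac1\theta\Big)\ge x-\frac{2R\delta}L\ge x-\frac4x.$$

The last two steps use $\Delta\le2R$ and $x\le\sqrt{5R}\,L$. □

*Proof of Theorem 3.1.* Since $K_{n,p}$ is nondecreasing in $n$, it suffices to use the coupling $X$ above. Let $x':=x-6/x$, and consider the bounded stopping time

$$\tau:=\inf\{t\ge\sigma:\|X_t\|_\infty\ge x'\sqrt t\}\wedge e^\delta\sigma.$$

Condition on a path of $W$ with $\sigma\ge T_0$, and take $j,m,v$ from Lemma 3.5. The processes $X^{j,i}-M^j$ are then independent Brownian motions run on the clock $V^j$. After time $\sigma$, this clock has unit speed and $M^j$ is constant.

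By Lemma 3.3 and the choice of $N$, the following holds with conditional probability at least $1-x^{-2}$. There are an index $i$ and a time $t=(1+s)\sigma\in[\sigma,e^\delta\sigma]$ such that

$$\frac{X_t^{j,i}}{\sqrt\sigma}\ge m+L\sqrt{v+s}\ge x-\frac4x+L(\sqrt{1+s}-1)\ge x\sqrt{1+s}-\frac6x.$$

The second inequality uses $v\le1$. The third uses $\sqrt{1+s}-1\le\delta$ and $(x-L)_+\le4R/x$. In this case $\|X_\tau\|_\infty\ge x'\sqrt\tau$.

Let $\mathcal B$ be the event $\{\|X_\tau\|_\infty<x'\sqrt\tau\}$. By the preceding paragraph and (9),

$$\mathrm E[\tau^{p/2}\mathbf 1_{\mathcal B}]\le e^{p\delta/2}\big(\Psi(T_0)+x^{-2}\Psi(T)\big)\le3x^{-2}\,\mathrm E[\tau^{p/2}].$$

Hence $K_{n,p}\ge x'(1-3x^{-2})^{1/p}\ge x-9/x$. □

**Corollary 3.6.** The estimates (2) and (3) hold for all $n\ge1$ and $p\ge1$. The expansion (4) holds for each fixed $p\ge1$ as $n\to\infty$.

*Proof.* Write $\kappa:=\kappa_{n,p}$, $\ell:=\sqrt{p+\ln n}$ and $\mathcal E:=\ln(2p+\ln\ln3n)$. The bounds on $I_p'$ and $z_p$ stated in Section 2 give $2\ell^2-4\le\kappa^2\le6\ell^2$.

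Only the first inequality of (3) remains to be proved. Let $C_2$ be a large absolute constant. If $\kappa^2-C_2\mathcal E<\max\{z_p^2,9\}$, the inequality follows from $K_{n,p}\ge z_p$. Otherwise put $x:=\sqrt{\kappa^2-C_2\mathcal E}$ and $R:=2p\ln x$. Then

$$I_p(x)\le\ln(n\ell)-C_2\mathcal E/4,\qquad\ell/x\le\sqrt{1+C_2\mathcal E},\qquad\ln R\le C\mathcal E,$$

with $C$ independent of $C_2$. So $R^{C_0}e^{I_p(x)}/x\le n$ once $C_2$ is large enough, and Theorem 3.1 gives $K_{n,p}^2\ge x^2-18$.

For (2), let $x_*:=\sqrt p\,(y+1/y)$, so that $x_*\ge\ell$. By (6) and Lemma 5.3,

$$I_p(x_*)=\ln n+p-z_p^2/4=\ln n+O(p^{1/3}).$$

Thus $|x_*^2-\kappa^2|\le C\ell^{2/3}$, and (3) yields $|K_{n,p}-x_*|\le C\ell^{-1/3}$. Finally, (4) follows from (3), because $I_p(x)=x^2/2-p\ln x+O_p(1)$ as $x\to\infty$. □

The exact values of $K_{n,p}$ are not determined by this argument. We also leave open whether the logarithm in (3) can be replaced by a constant uniformly in $n$ and $p$.

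## 4. Couplings with Constant Covariance

Let $K_{n,p}^{\rm const}$ be the supremum in (1) restricted to couplings with $[X_i,X_j]_t=\Sigma_{ij}t$ for some deterministic matrix $\Sigma$. Let $K_{n,p}^{\rm ind}$ be the supremum when $\Sigma$ is the identity. Write $\mu_n$ for the expected maximum of $n$ independent standard Gaussians, so that $\mu_n\sim\sqrt{2\ln n}$.

The upper bound below adapts the standard proof that a polynomial $f$ of degree $k$ satisfies $\|f\|_2\le e^k\|f\|_1$ (see [7, §9.5]).

**Theorem 4.1.** For all $n\geq 1$ and $p\ge1$,

$$\sqrt{z_p^2+\mu_n^2}\le K_{n,p}^{\rm const}\le(2e)^{1/p}\sqrt{4p+2\ln n}.$$

*Proof.* For the lower bound, take $X_i=\rho W+\sqrt{1-\rho^2}B_i$ with a constant $\rho\in[0,1]$, and $\tau=\zeta_p\wedge T$. On $\{\tau>1\}$,

$$\mathrm E[\max_iX_{\tau,i}\mid W]\ge\big(\rho z_p+\sqrt{1-\rho^2}\,\mu_n\big)\sqrt\tau.$$

Apply Jensen's inequality, let $T\to\infty$ using Lemma 3.2, and optimize over $\rho$.

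For the upper bound, we may assume that $\tau$ is bounded. Write $X_{t,i}=\langle e_i,B_t\rangle$, where the $e_i$ are unit vectors and $B$ is a standard multidimensional Brownian motion. Let $\tau':=e^{2/p}\tau$ and $Z:=\frac{2e}p\mathrm E[\tau^{p/2}]$. The formula

$$\pi(\psi):=Z^{-1}\,\mathrm E\int_0^{\tau'}t^{p/2-1}\psi(B_t/\sqrt t)\,\mathrm dt$$

defines a probability measure. It has a bounded density $f$ with respect to the standard Gaussian measure.

Let $U_\rho$ be the Ornstein–Uhlenbeck operator with correlation $\rho\in(0,1)$. Since $\{\tau'>t\}\subseteq\{\tau'>\rho^2t\}$, conditioning at time $\rho^2t$ gives $\pi(\psi)\le\rho^{-p}\pi(U_\rho\psi)$ for $\psi\ge0$. As $U_\rho$ is self-adjoint, $f\le\rho^{-p}U_\rho f$.

Nelson's inequality [6] states that $\|U_\rho f\|_2\le\|f\|_{1+\rho^2}$. With Hölder's inequality and $\|f\|_1=1$, it gives

$$\|f\|_2\le\rho^{-p}\|f\|_2^{2\rho^2/(1+\rho^2)}.$$

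Solving for $\|f\|_2$ and letting $\rho\uparrow1$, we find $\|f\|_2\le e^p$.

Put $\beta:=\sqrt{4p+2\ln n}$. For $u\ge\beta$, the logarithmic derivative of $u^{2p}e^{-u^2/2}$ is at most $-\beta/2\le-1$. So a standard Gaussian $\xi$ satisfies $\mathrm E[|\xi|^{2p};|\xi|>\beta]\le\beta^{2p}e^{-\beta^2/2}$. By Cauchy–Schwarz,

$$\pi\big(\max_i|\langle e_i,\cdot\rangle|^p\big)\le\beta^p+e^p\big(n\beta^{2p}e^{-\beta^2/2}\big)^{1/2}=2\beta^p.$$

Since $\|X\|_\infty^p$ is a submartingale,

$$\frac2p\,\mathrm E[\|X_\tau\|_\infty^p]\le\int_1^{e^{2/p}}\mathrm E[\|X_{s\tau}\|_\infty^p]\,\frac{\mathrm ds}s\le\mathrm E\int_0^{\tau'}\|X_t\|_\infty^p\,\frac{\mathrm dt}t\le2Z\beta^p.\qquad\square$$

**Theorem 4.2.** As $n\to\infty$ and $p\to\infty$, we have $K_{n,p}^{\rm ind}\sim\max\{2\sqrt p,\sqrt{2\ln n}\}$.

*Proof.* Lemma 3.2, applied to one coordinate, and the choice $\tau=1$ give $K_{n,p}^{\rm ind}\ge\max\{z_p,\mu_n\}$.

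For the upper bound, fix $\eta\in(0,1/4)$, assume $p\ge\eta^{-2}$, and put $\beta^2:=(1-\eta)^{-2}\max\{4p,2\ln n\}$. Define $v(u):=e^{c(u^2-\beta^2)/2}$, where $c=1-\eta$ for $|u|\le\beta$ and $c=1/2$ otherwise. The two kinks of $v$ are concave. Elsewhere $\mathcal Lv:=v''-uv'=c(1-(1-c)u^2)v$, which gives:

- if $u^2\le\eta\beta^2$, then $\mathcal Lv\le v\le1/n$;
- if $u^2>\eta\beta^2$, then $\mathcal Lv\le-\eta^2pv$;
- if $|u|>\beta$, then $\mathcal Lv\le-(1+\eta)pv$.

Let $U(u):=\prod_i(1+v(u_i))$ on $\mathbb R^n$, and let $\mathcal L$ act as the sum of the one-dimensional operators. Then $\mathcal LU/U=\sum_i\mathcal Lv(u_i)/(1+v(u_i))\le1$.

We claim that $\mathcal LU\le-pU$ whenever $U\ge A:=e^{1+10/\eta^3}$. If some $v(u_i)\ge4/\eta$, that coordinate contributes at most $-(1+\eta/2)p\le-p-1$ to the sum, and the others contribute at most $1$. Otherwise every $1+v(u_i)$ is at most $5/\eta$, and the sum is at most $1-\frac15\eta^3p(\ln U-1)\le-p$.

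It follows that $(\mathcal L+p)(U-2A)\le0$ away from the kinks. By the Itô–Tanaka formula, for $t_0>0$ the process

$$(t+t_0)^{p/2}\big(U(X_t/\sqrt{t+t_0})-2A\big)$$

is a local supermartingale with negative initial value. Also $U(u)\ge(\|u\|_\infty/\beta)^p$, because $\beta^2\ge2p$. Concluding as in Theorem 2.3, we get $K_{n,p}^{\rm ind}\le(2A)^{1/p}\beta$. Let $p\to\infty$ and then $\eta\downarrow0$. □

Theorems 4.1 and 4.2, together with (2), prove the table in the introduction. Its three limits are distinct for every $\alpha>0$, since $(y+1/y)^2-(4+2\alpha)=2\ln y-1+y^{-2}>0$ for $y>1$.

## 5. Properties of the Hermite Function

**Fact 5.1** ([8, Chapter 12]). For real $q$ we have $D_q''=(x^2/4-q-\frac12)D_q$, $h_q'=qh_{q-1}$, and $h_q(x)\sim x^q$ as $x\to+\infty$. If $q>0$, then $h_q$ has a real zero. Finally, $h_1(x)=x$.

**Lemma 5.2.** Let $q>0$. Then $h_q'>0$ on $[z_q,\infty)$ and $z_q<2\sqrt q$. For $x\ge2\sqrt q$,

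$$h_q'(x)/h_q(x)\le\tfrac12\big(x-\sqrt{x^2-4q}\big).$$

*Proof.* By (5), the function $e^{-x^2/2}h_q'$ decreases strictly to $0$ on $[z_q,\infty)$, so it is positive there.

For $x>\max\{z_q,2\sqrt q\}$, put $r:=h_q'/h_q$ and $r_\pm:=\frac12(x\pm\sqrt{x^2-4q})$. Then $r'=(r-r_-)(r_+-r)$, where $r_-$ is positive and decreasing and $r_+$ is increasing. Suppose $r(x_0)>r_-(x_0)$, and choose $c$ strictly between $r_-(x_0)$ and $\min\{r(x_0),r_+(x_0)\}$. At any later point where $r=c$ we have $r'>0$, so $r\ge c$ from $x_0$ on. This contradicts $r\to0$. Thus $r\le r_-$. Since $r\to\infty$ as $x\downarrow z_q$, this also forces $z_q<2\sqrt q$. □

**Lemma 5.3.** For $0<q<r$,

$$z_r-z_q\ge2(\sqrt r-\sqrt q),\qquad z_r^2-z_q^2\le4(r-q).$$

If $q\ge1/2$, then $z_q>-2$ and $2\sqrt q-z_q\le4$. If $q\ge1$, then $2\sqrt q-z_q\le2$ and $4q-z_q^2\le Cq^{1/3}$.

*Proof.* The function $D_q$ is a positive Dirichlet eigenfunction of $-\partial_{xx}+x^2/4$ on $(z_q,\infty)$, so it is the ground state. Hence, for $\psi$ of finite energy that vanishes on $(-\infty,z_q]$ and has $\int\psi^2=1$,

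$$q\le\int\Big(\psi'+\frac x2\psi\Big)^2=\int\Big(\psi'^2+\frac{x^2}4\psi^2\Big)-\frac12.\tag{11}$$

Equality holds for the normalized restriction $\psi_q$ of $D_q$. It follows that $d:=z_r-z_q>0$.

Testing (11) for the index $r$ with $\psi_q(\cdot-d)$ gives $\sqrt r\le\sqrt q+d/2$, by the triangle inequality. Testing it for the index $q$ with $\psi_r(\cdot+d)$ gives $q\le r-(z_r^2-z_q^2)/4$. Since $z_1=0$, the first bound yields $2\sqrt q-z_q\le2$ for $q\ge1$.

If $z_q\le-2$, then testing with a multiple of $(2-|x|)_+$ gives $q\le7/20$. This settles the claims for $q\ge1/2$.

Finally, let $q\ge1$ and $s:=2\sqrt q-z_q$. A sine arch on $[z_q,z_q+s/2]$ gives $q\le4\pi^2/s^2+q-s\sqrt q/4$. Thus $s\le Cq^{-1/6}$, and $4q-z_q^2\le4s\sqrt q\le Cq^{1/3}$. □

**Lemma 5.4.** Let $q\ge1/2$, $z:=z_q$ and $x>z$. Then

(i) $D_q(x)\le4D_q'(z)e^{-J_q(x)}$, provided $q\ge1$;

(ii) $h_q(x)\ge e^{-1}\min\{1,(x-z)/4\}\,(q/e)^{q/2}e^{z^2/4}$;

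(iii) $(x-z)h_q'(x)/h_q(x)\le5\max\{q,1\}$.

*Proof.* By Fact 5.1 and Lemma 5.3, $D_q$ is concave on $[z,2\sqrt q]$, an interval of length at most $4$. By Lemma 5.2, $D_qe^{J_q}$ is nonincreasing on $[2\sqrt q,\infty)$. These two observations give (i).

By (6), the limit of $D_qe^{J_q}$ at infinity is $(q/e)^{q/2}$. So $D_q(2\sqrt q)\ge(q/e)^{q/2}$. At the point $u:=\min\{x,2\sqrt q\}$, concavity gives

$$D_q(u)\ge\min\{1,(x-z)/4\}\,(q/e)^{q/2}.$$

Now (ii) follows from $h_q(x)\ge h_q(u)$ and $u^2\ge z^2-4$.

For $x\le2\sqrt q$, concavity bounds the left side of (iii) by $1+(x-z)x/2\le1+4\sqrt q$. For $x\ge2\sqrt q$, Lemma 5.2 bounds it by $(x+2)\cdot2q/x\le2q+2\sqrt q$. □

*Proof of Lemma 2.2.* Write $z:=z_p$ and $h:=h_p$, and work on $[z,\infty)$. We have $g''(z)=p$ and $g'''(z)=pz\ge0$. We claim that $g'''\ge0$ throughout.

If $p\le2$, the identity $(e^{-x^2/2}g''')'=(2-p)e^{-x^2/2}g''$ shows that $g'''\ge0$ as long as $g''>0$, and hence everywhere.

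If $p>2$, then $g''$ and $h''=p(p-1)h_{p-2}$ both solve (5) with index $p-2$. Their Wronskian $g'''h''-g''h'''$ equals $p(p-1)h'(z)>0$ at $z$, so it stays positive. Thus $g''/h''$ is positive and increasing. The same is true of $h''$, by Lemmas 5.2 and 5.3, and the claim follows.

Consequently $g''\ge p$. Differentiating (5) gives $(x^{1-p}g')'=x^{-p}g'''\ge0$, which is the asserted convexity.

It remains to bound $\beta:=\lambda_p(n-1)$. For $x\ge x_0:=z+\sqrt{2/p}$ we have $g(x)\ge0$. The Wronskian identity $g'h-gh'=h'(z)e^{(x^2-z^2)/2}$ and Lemma 5.4(i) then give

$$g'(x)\ge\frac{D_p'(z)}{D_p(x)}\,e^{(x^2-z^2)/4}\ge\frac14e^{I_p(x)}.$$

Since $I_p'(u)\le u$, integration yields $g(x)\ge(e^{I_p(x)}-e^{I_p(x_0)})/(4x)$. Also $I_p(x_0)\le x_0(x_0-z)<5$. Therefore

$$e^{I_p(\beta)}\le4\beta n+e^5.$$

Because $I_p(\beta)\ge\beta^2/4-p$, this implies $\beta\le C\sqrt{p+\ln n}$. Substituting back, we get $I_p(\beta)\le I_p(\kappa_{n,p})+C$. As $I_p'(u)\ge u/2$, we conclude that $\beta^2\le\kappa_{n,p}^2+C$. □
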